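# How Full Must the Basket Be? Sparse Portfolios on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional portfolio methods use sparsity twice: the investor holds few stocks, and each stock has few neighbors in the precision network of factor-adjusted returns. We ask whether the second justifies the first. In a market with $p$ stocks and $K$ factors, we study the share of the maximal squared Sharpe ratio that the best basket of $s$ stocks is guaranteed to retain. (1) If the idiosyncratic condition number is at most $\kappa$, this share is exactly $(s-K)/\{s-K+\kappa(p-s)\}$. (2) If the network has treewidth $\tau$, then $(K+1)(\tau+1)$ stocks secure a positive share, fewer may not, and much larger baskets secure nearly $s/p$, whatever the conditioning. (3) Bounded degree secures nothing: there are bounded-degree markets in which every portfolio that omits one percent of the stocks retains an arbitrarily small share. These markets are built from a real version of quantum Tanner codes.

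*Keywords*: Cardinality Constraint, Approximate Factor Model, Precision Matrix, Treewidth, Factor Width

*JEL Classifications*: C55, C58, C61, G11

## 1 Introduction

Seregina (2020) constructs sparse portfolios when returns have a factor structure and the idiosyncratic precision matrix is sparse. The theory there involves two sparsity indices. One is the number of nonzero optimal weights. The other is the maximum degree $\bar s$ of the network estimated by nodewise regression. Both are assumed to be small, and no relation between them is derived. The motivation is an empirical comparison of sparse and unrestricted utilities, which suggests that a half-full basket is enough.

We ask what the model itself promises. If the optimal weights are not assumed to be sparse, how much of the maximal Sharpe ratio must survive in a half-full basket?

There is a reason to expect a small $\bar s$ to help. Without factors, each nodewise regression defines a hedged portfolio of at most $\bar s+1$ stocks, and these portfolios span the market. Table 1 shows that this expectation is mistaken. The sparse investor is protected by conditioning or by treewidth, while a bound on the degree can be of no use at all.

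| Restriction on the idiosyncratic component | Guaranteed share at $s=p/2$ | Result |
|---|---|---|
| Condition number at most $\kappa$ | $1/(1+\kappa)$ | Theorem 1(a) |
| The same, and degree at most $\bar s$ | $1/(1+\kappa)+O(\bar s^{-1/2})$ | Theorem 1(b) |
| Treewidth $o(p)$ | $1/2$ | Theorem 2 |
| Degree at most a large absolute constant | $0$ | Theorem 3 |

**Table 1:** *Worst-case share of the squared Sharpe ratio in the best half-full basket, as $p\to\infty$ with $K$ fixed.*

The literature on sparse portfolios is mainly concerned with computation and estimation (Brodie et al., 2009; Ao et al., 2019). Uematsu and Tanaka (2026) assume sparse optimal weights, and Lassance et al. (2025) choose the number of assets to balance opportunity against estimation risk. In subset selection, Das and Kempe (2011) compare greedy subsets with the best subset, whereas we compare the best subset with the whole market. The case $\kappa=1$ of our first bound is essentially the row-removal bound of de Hoog and Mattheij (2007), Avron and Boutsidis (2013) and Dereziński and Warmuth (2018). Our elimination arguments adapt theirs.

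Two other lines of work are closer to our results on networks. A matrix has factor width at most $s$ if it equals $H'H$ with at most $s$ nonzero entries in each row of $H$ (Boman et al., 2005). Chordal decomposition bounds the factor width by the treewidth plus one (Agler et al., 1988; Johnston et al., 2024). Witnesses of large factor width have been built from graphs whose girth exceeds the width (arXiv:2612.34631). We obtain bounded-degree matrices with factor width above $0.99p$, and the bound persists under spectral approximation by any prescribed factor. We know of no earlier linear lower bound for bounded degree.

Kelner et al. (2021) show that treewidth decides when a preconditioned Lasso succeeds, with a polynomial gap between their upper and lower bounds. We borrow their use of graph minors in Theorem 4(a). For our problem, the bounds match up to a factor arbitrarily close to one on the graphs of Theorem 3. They match exactly on every graph when vertices represent sectors.

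Theorem 3 rests on the good quantum codes of Panteleev and Kalachev (2022), in the form given by Leverrier and Zémor (2022a,b). Those results concern finite fields. We need real coefficients and a bounded, nonzero number of logical dimensions, so we prove the required version in full.

Section 2 defines the retained share, and Section 3 gives an algorithm for choosing a basket. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

### Notation

Write $[p]=\{1,\dots,p\}$. The vector of ones is $\iota$, the unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. For a vector or matrix $x$, $|x|$ is its number of nonzero entries. A symmetric matrix is *supported on* a graph $G$ if its off-diagonal entries vanish at all non-edges. The treewidth $\operatorname{tw}(G)$ is the least $\tau$ such that $G$ is a subgraph of a chordal graph whose cliques have at most $\tau+1$ vertices.

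## 2 Sparse Portfolios

A *market* consists of expected excess returns $m\in\mathbb R^p\setminus\{0\}$ and a covariance matrix
$$\Sigma=BB'+\Sigma_\varepsilon,\qquad B\in\mathbb R^{p\times K},\qquad \Sigma_\varepsilon\succ0 .$$
The factors are normalized to have identity covariance. Put $\Theta=\Sigma^{-1}$ and $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. The market is *on* $G$ if $\Theta_\varepsilon$ is supported on $G$. Short sales are allowed.

The maximal squared Sharpe ratio of a basket $S\subset[p]$ is
$$\theta(S)=m_S'\Sigma_{SS}^{-1}m_S=\max_{\operatorname{supp}(w)\subset S}\,(2m'w-w'\Sigma w).\tag{2.1}$$
Its reciprocal is the least variance of a portfolio in $S$ with unit mean. The Schur complement and Woodbury formulas give
$$\theta(S)=\min_{x_S=m_S}x'\Theta x=\min\big\{x'\Theta_\varepsilon x+\|\lambda\|^2:\ x_S=(m-B\lambda)_S\big\}.\tag{2.2}$$
With $\theta=\theta([p])$, the *retained share* is
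$$\rho_s=\max_{|S|\le s}\theta(S)/\theta .$$
This measures the risk-constrained Markowitz (MRC) portfolio. If $m$ is replaced by $\iota$, it becomes the ratio of the unrestricted to the sparse global minimum variance (GMV). Our results therefore cover both formulations. An upper bound on $\rho_s$ applies to every estimator that holds $s$ stocks, at every sample size.

Let $\rho(G,K,s)$ be the infimum of $\rho_s$ over all $K$-factor markets on $G$. The *basket number* of $G$ is
$$\beta(G)=\min\{s:\rho(G,0,s)>0\}.$$

## 3 Hedged Backward Elimination

Suppose that $K<s\le p$ and that $\Sigma_\varepsilon$ has condition number at most $\kappa$ and largest eigenvalue $\Lambda$. Define
$$\rho^*=\frac{s-K}{s-K+\kappa(p-s)},\qquad \Phi_n(v)=2m'v-\rho^*\Big(v'\Sigma v+\Lambda\,\frac{n-s}{s-K}\|v\|^2\Big).$$
The following procedure drops one stock at a time and keeps all factor exposures unchanged. The last term of $\Phi_n$ reserves room for the risk that later steps will add.

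**Algorithm 1 (Hedged Backward Elimination).**

1. Start from $S=[p]$ and $v=\Theta m$.
2. While $n=|S|>s$:
   - Let $P$ be the orthogonal projection onto $\{x:\operatorname{supp}(x)\subset S,\ B'x=0\}$. Put $r=\operatorname{tr}P$ and $u=v+Pv/(r-1)$.
   - For each $j$ with $P_{jj}>0$, form $v^{(j)}=u-(u_j/P_{jj})Pe_j$.
   - Choose $j$ to maximize $\Phi_{n-1}(v^{(j)})$. Replace $v$ by $v^{(j)}$ and remove $j$ from $S$.
3. Return $S$.

## 4 Theoretical Properties

### 4.1 Assumptions

Our guarantees place no restriction on means or loadings. To show that the main negative results do not depend on unusual factors, call a market *regular* if:

**(R.1)** $B'B=p\operatorname{diag}(1,\dots,K)$ and $\max_{j,k}|B_{jk}|\le\sqrt{2K}$;

**(R.2)** the largest eigenvalue of $\Sigma_\varepsilon$ is one, and $m$ is proportional to $\iota$.

Regular markets satisfy the spiked covariance, pervasiveness and boundedness assumptions (A.1), (A.2) and (C.1) of Seregina (2020). Their MRC and GMV shares coincide, and $\theta$ can be set to any positive value by scaling $m$.

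### 4.2 Well-Conditioned Markets

**Theorem 1.** *Let $K<s\le p$ and $\kappa\ge1$.*

*(a) Over all $K$-factor markets in which $\Sigma_\varepsilon$ has condition number at most $\kappa$,*
$$\inf\rho_s=\frac{s-K}{s-K+\kappa(p-s)} .$$
*Algorithm 1 always returns a basket with at least this share.*

*(b) For fixed $K$, every even $\bar s\ge4$ and all large $p$, there is such a market that is regular, is on a graph of degree $\bar s$, and satisfies*
$$\rho_s\le\frac{s}{s+\bar\kappa(p-s)},\qquad \frac1{\bar\kappa}=\frac1\kappa+\frac4{\sqrt{\bar s}} .$$

Each factor thus costs exactly one stock. By part (b), a sparse network does not improve the limiting guarantee at $s=p/2$ once $\bar s$ is allowed to grow, however slowly.

### 4.3 Networks of Small Treewidth

Nearly perfect substitutes, such as two share classes of one firm, make $\kappa$ large. The next guarantee does not involve it.

**Theorem 2.** *Let $s_*=(K+1)(\tau+1)$.*

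*(a) If $\operatorname{tw}(G)\le\tau$ and $s_*\le s\le p$, then*
$$\max\Big\{\frac{s-s_*+1}{(\tau+1)p},\ \frac sp\Big(1-4\sqrt{\frac{s_*}{s}}\Big)\Big\}\le\rho(G,K,s)\le\frac sp .$$

*(b) For every $p\ge s_*$, some graph of treewidth $\tau$ has $\rho(G,K,s)=0$ for all $s<s_*$.*

The costs of the factors and of the network multiply, because each factor hedge may need its own idiosyncratic hedge. The Monte Carlo design of Seregina (2020) has $K=3$ and a path as its network, so $s_*=8$. Planar graphs have treewidth $O(\sqrt p)$, so on them a half-full basket retains at least $1/2-O(p^{-1/4})$ for fixed $K$.

### 4.4 Networks of Bounded Degree

Our main result is the following.

**Theorem 3.**

*(a) For every $\delta\in(0,1)$ there is $\bar s$ such that, for every $p$, some graph on $p$ vertices with maximum degree at most $\bar s$ has $\beta(G)>(1-\delta)p$.*

*(b) There is an absolute constant $c>0$ such that, for every $p$, some graph on $p$ vertices with maximum degree at most three has $\beta(G)\ge cp$.*

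*(c) If $s<\beta(G)$, $K\le p/2$ and $\eta>0$, some regular $K$-factor market on $G$ has $\rho_s<\eta$.*

The degree in (a) depends on neither $p$ nor $\eta$. Degree three in (b) is the exact boundary: graphs of maximum degree two have treewidth at most two, and hence $\beta(G)\le3$.

Theorem 1 forces these markets to become ill-conditioned as $\eta\to0$. We therefore do not claim that they satisfy the additional bound on the rows of $\Theta_\varepsilon$ in Theorem 3 of Seregina (2020). The markets of Theorem 1(b) do satisfy it.

Theorem 3 also shows that a sparse matrix can be far from every matrix with a sparse square root.

**Corollary 1.** *Let $G$ be as in Theorem 3(a), and let $M\ge1$. There is $\Theta\succ0$ supported on $G$ such that every matrix $H$ with $H'H\preceq\Theta\preceq MH'H$ has a row with more than $(1-\delta)p$ nonzero entries. The number of rows of $H$ is unrestricted.*

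### 4.5 Arbitrary Networks

In a *sector market* on $G$, each vertex is a finite set of stocks, there are no factors, and $\Theta$ vanishes between distinct non-adjacent sectors. Let $\beta_{\rm sec}(G)$ be the least number of sectors whose best choice retains a share bounded away from zero over all sector markets on $G$.

**Theorem 4.**

*(a) A family of graphs has bounded basket number if and only if it has bounded treewidth.*

*(b) For every graph, $\beta_{\rm sec}(G)=\operatorname{tw}(G)+1$.*

## 5 Conclusion

The degree of the precision network governs the rates of nodewise regression, but it does not show that a good sparse portfolio exists. That conclusion needs a further assumption, such as a bound on the condition number or the treewidth. For each of these we have determined the share retained by a half-full basket.

Three questions remain open. The constants in Theorem 3 are very large, and we do not know the least degree at which a half-full basket can fail. We do not know whether, for fixed $\eta$, the markets of Theorem 3 can have a condition number independent of $p$. Finally, we have not determined whether $\beta(G)=\operatorname{tw}(G)+1$ for every graph.

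# Appendix

## A.1 Proof of Theorem 1

**Lemma 1.** *Let $K\le p/2$. A factor-free market with $m=\iota$ can be made into a regular $K$-factor market without changing its network or idiosyncratic condition number, and without increasing any $\rho_s$.*

*Proof.* Scale $\Sigma_\varepsilon$ to satisfy (R.2). Choose the columns of $B$ in turn. For column $k$, take a vertex of the polytope of vectors in $[-1,1]^p$ orthogonal to $\Theta_\varepsilon m$ and to the earlier columns. It has at least $p-K\ge p/2$ entries equal to $\pm1$. Rescaling it to squared norm $kp$ gives (R.1). Adding $BB'$ cannot increase any $\theta(S)$. It leaves $\theta$ unchanged, since the optimal portfolio has no factor exposure. ∎

*Lower bound in (a).* In each step of Algorithm 1 we have $r\ge n-K\ge2$, $v^{(j)}_j=0$ and $B'v^{(j)}=B'v$. Draw $j$ with probability $P_{jj}/r$. Since $Pu=\frac r{r-1}Pv$,
$$\mathbb Ev^{(j)}=u-\frac{Pu}r=v,\qquad \mathbb E\|v^{(j)}\|^2\le\Big(1+\frac1r\Big)\|u\|^2-\frac2r\|Pu\|^2\le\frac r{r-1}\|v\|^2 .$$
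The increment $v^{(j)}-v$ has mean zero and no factor exposure, so
$$\mathbb E\,v^{(j)\prime}\Sigma v^{(j)}\le v'\Sigma v+\frac{\Lambda\|v\|^2}{n-K-1}.$$
The identity
$$\frac1{n-K-1}+\frac{n-1-s}{s-K}\cdot\frac{n-K}{n-K-1}=\frac{n-s}{s-K}$$
now gives $\mathbb E\Phi_{n-1}(v^{(j)})\ge\Phi_n(v)$. Hence $\Phi$ never decreases along the algorithm. At the start, $m'v=v'\Sigma v=\theta$ and $\Lambda\|v\|^2\le\kappa\theta$, so $\Phi_p(v)\ge\theta$. At the end, taking $w=\rho^*v$ in (2.1) gives $\theta(S)\ge\rho^*\Phi_s(v)\ge\rho^*\theta$.

*Upper bound in (a).* Take $n=p-K$ ordinary stocks with mean one, loading $M$ on every factor, and idiosyncratic covariance $\kappa I-(\kappa-1)\iota\iota'/n$. Add $K$ hedging stocks with mean zero, loadings $M^2e_k$, and uncorrelated errors of variance one.

Consider portfolios with unit mean. Weights $1/n$ on ordinary stocks and $-1/M$ on hedges give variance $1/n+K/M^2$. A portfolio that omits a hedge has variance at least $M^2$. Any other portfolio of $s$ stocks holds at most $s-K$ ordinary ones, so its variance is at least $\kappa/(s-K)-(\kappa-1)/n$. Letting $M\to\infty$ gives $\limsup\rho_s\le\rho^*$.

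*Part (b).* By Friedman (2008), for all large $p$ there is an $\bar s$-regular graph whose adjacency matrix $A$ has norm at most $2\sqrt{\bar s}$ on $\iota^\perp$. Take $m=\iota$ and
$$\Theta_\varepsilon=(1-b)I+bA/\bar s,\qquad b=\frac{1-1/\kappa}{1+2/\sqrt{\bar s}} .$$
Then $\Theta_\varepsilon\iota=\iota$, and the other eigenvalues lie in $[1/\kappa,\min(1,1/\bar\kappa)]$. Without factors $\theta=p$, while a unit-mean portfolio of $s$ stocks has variance at least $1/p+\bar\kappa(1/s-1/p)$. Apply Lemma 1. ∎

## A.2 Proof of Theorem 2

**Lemma 2.** *Suppose $\Theta_\varepsilon=\sum_i\Theta_i$, where $\Theta_i\succeq0$ vanishes outside $V_i\times V_i$ and $1\le n_i=|V_i|\le g$. Put $N=\sum_in_i$. If $(K+1)g\le s\le p$, then $\rho_s\ge\{s-(K+1)g+1\}/N$.*

*Proof.* For a set $J$ of indices, put $N_J=\sum_{i\in J}n_i$ and
$$\phi(J)=\min_\lambda\Big\{\|\lambda\|^2+\sum_{i\in J}\|\Theta_i^{1/2}(m-B\lambda)\|^2\Big\}.$$
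By (2.2), $\phi(J)\le\theta(\bigcup_{i\in J}V_i)$, and $\phi=\theta$ for the full index set.

Let $\lambda_J$ be the minimizer, and define
$$a_i=\|\Theta_i^{1/2}(m-B\lambda_J)\|,\qquad F=I+\sum_{i\in J}B'\Theta_iB,\qquad h_i=\operatorname{tr}(F^{-1}B'\Theta_iB).$$
Then $\sum_Ja_i^2\le\phi(J)$ and $\sum_Jh_i\le K$. Substituting $\lambda=\lambda_J+F^{-1/2}u$ shows that, if $h_i<1$,
$$\phi(J\setminus i)\ge\phi(J)+\min_u\big\{\|u\|^2-(a_i+\sqrt{h_i}\|u\|)^2\big\}=\phi(J)-\frac{a_i^2}{1-h_i}.$$

Suppose $N_J>s$. Since $\sum_Jn_i(1-h_i)\ge N_J-Kg>0$, some $i$ with $h_i<1$ satisfies
$$\frac{a_i^2}{1-h_i}\le\frac{n_i\,\phi(J)}{N_J-Kg}.$$
Removing this $i$ does not decrease $\phi(J)/(N_J-Kg)$. Start from the full set, for which $N\ge p$, and stop once $N_J\le s$. At that point $N_J\ge s-g+1$, which gives the claim. ∎

*Part (a).* Embed $G$ in a chordal graph with cliques of size at most $\tau+1$, and take a perfect elimination ordering. Let $W_j$ consist of $j$ and its later neighbors. Cholesky elimination in this order creates no entries outside the chordal graph, so
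$$\Theta_\varepsilon=\sum_j\ell_j\ell_j',\qquad\operatorname{supp}(\ell_j)\subset W_j,\qquad|W_j|\le\tau+1.\tag{A.1}$$
Lemma 2 with $g=\tau+1$ gives the first lower bound.

For the second, let the parent of $j$ be its earliest later neighbor. If it has none, its parent is an artificial root $0$ with $W_0=\emptyset$. Then $W_j\subset\{j\}\cup W_{\mathrm{parent}(j)}$.

Fix $k\ge1$. Repeatedly choose a deepest node $o$ with at least $k$ remaining proper descendants. Each subtree rooted at a child of $o$ has at most $k$ nodes, so we can remove a union of such subtrees of total size between $k$ and $2k-1$. Let $V_i$ be this group together with $W_o$. It contains $W_j$ for every $j$ in the group. The fewer than $k$ stocks left at the end form a last group, with $o=0$. Grouping the terms of (A.1), we can apply Lemma 2 with
$$g=2k+\tau,\qquad N\le p+(\tau+1)p/k .$$

Put $u=\sqrt{s/s_*}$. We may assume $u>4$. With $k=\lceil(\tau+1)u\rceil$ we have $(K+1)g\le3s/u$ and $N\le p(1+1/u)$. Hence $\rho_s\ge(s/p)(1-4/u)$. The upper bound follows from $B=0$, $\Sigma_\varepsilon=I$ and $m=\iota$.

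*Part (b).* Take $K+1$ disjoint cliques of size $\tau+1$. Let $P$ project onto the vectors that are constant on each clique. Set
$$m=\iota,\qquad\Sigma_\varepsilon=(1+\eta)I-P,\qquad BB'=P-\iota\iota'/s_* ,$$
where the last matrix has rank $K$. A unit-mean portfolio has variance $(1+\eta)\|w\|^2-1/s_*$. This equals $\eta/s_*$ for equal weights, and is at least $1/s-1/s_*$ for $s$ stocks. Let $\eta\to0$. If $p>s_*$, add uncorrelated stocks with mean zero. ∎

## A.3 Lemmas for Theorems 3–4

We use Finsler's lemma: if $P\succeq0$ and a symmetric matrix $Q$ is positive definite on $\ker P$, then $Q+MP\succ0$ for large $M$.

Consider a system of homogeneous linear equations with solution space $L$, a quadratic form $Q$, and a linear functional $t$. We call these a *square hidden from* a family $\mathcal S$ of baskets if:

1. $x'Qx=t(x)^2$ for all $x\in L$;
2. for every $S\in\mathcal S$, some $x^S\in L$ vanishes on $S$ and has $t(x^S)=1$.

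Its graph joins two variables when they occur in a common equation or in a common monomial of $Q$. The notion is a sparse analogue of multiplicative secret sharing (Cramer et al., 2000).

**Lemma 3.** *Given a square hidden from $\mathcal S$ and $\eta>0$, some factor-free market on its graph has $\theta(S)\le\eta\theta$ for all $S\in\mathcal S$.*

*Proof.* Let $x'Px$ be the sum of squares of the equations. Fix $m\in L$ with $t(m)=1$. For $\epsilon>0$, the form $Q+\epsilon I$ is positive definite on $L=\ker P$. Thus $\Theta=Q+\epsilon I+MP\succ0$ for large $M$, and $\theta=m'\Theta m\ge1$. The vector $m-x^S$ lies in $L$, agrees with $m$ on $S$, and has $t=0$. By (2.2), $\theta(S)\le\epsilon\|m-x^S\|^2$. There are finitely many $S$, so a small $\epsilon$ suffices. ∎

**Lemma 4.** *If $H$ is a minor of $G$, then $\beta(G)\ge\beta(H)$.*

*Proof.* Represent the vertices of $H$ by disjoint connected sets in $G$. Lift a vector $x$ on $H$ to a vector $\tilde x$ on $G$ by copying each entry across its set and putting zero elsewhere. The lifts form the kernel of some $P\succeq0$ supported on $G$.

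Given a factor-free market $(m,\Theta)$ on $H$, there is $Q$ supported on $G$ with $\tilde x'Q\tilde x=x'\Theta x$. For large $M$, $(\tilde m,Q+MP)$ is a market on $G$ with the same $\theta$. By (2.2), a basket in it does no better than the basket of vertices of $H$ whose sets it meets. ∎

## A.4 A Real Quantum Tanner Code

Set $\gamma=10^{-4}$. Fix $\Delta\ge10^{24}$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$.

Let $C,D$ be subspaces of $\mathbb R^\Delta$. A *decomposition* of a $\Delta\times\Delta$ matrix is an expression $x=c+d$ in which the columns of $c$ lie in $C$ and the rows of $d$ lie in $D$. Its *cost* is the number of nonzero columns of $c$ plus the number of nonzero rows of $d$. Call $(C,D)$ *robust* if every decomposable $x$ has a decomposition of cost at most $|x|/(\gamma\Delta)$.

The finite-field counterpart of the next lemma is due to Kalachev and Panteleev (2022) and Dinur et al. (2023). We replace their union bounds by a dimension count.

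**Lemma 5.** *Independent uniformly distributed subspaces $C,D$ of dimensions at most $4\Delta/5$ are almost surely robust.*

*Proof.* Almost surely, every nonzero vector of $C$ or $D$ has more than $\Delta/5$ nonzero entries.

Fix sets $I,J$ of size at most $\Delta/10$, and put $k=\lceil\Delta/10\rceil$. The restrictions of $C$ to $I^c$ and of $D$ to $J^c$ are independent uniform subspaces of codimension at least $k$. We may therefore realize them inside the kernels of independent Gaussian matrices $H_1,H_2$ with $k$ rows each. Call a matrix on $I^c\times J^c$ *thin* if each row and column has at most $\Delta/500$ nonzero entries. We claim that almost surely no nonzero thin $y$ satisfies $H_1yH_2'=0$.

A matrix of rank $q$ is determined by the $q$ rows and $q$ columns through an invertible $q\times q$ submatrix. So the thin matrices of rank $q\ge1$ form a semialgebraic set of dimension at most $q\Delta/250$. For a fixed such $y$, the pairs $(H_1,H_2)$ with $\operatorname{rank}(H_1y)=j$ and $H_1yH_2'=0$ have codimension
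$$(k-j)(q-j)+kj .$$
This is at least $kq/2$ if $j\le k/2$, and at least $k^2/2\ge kq/20$ otherwise. In both cases it is at least $q\Delta/200>q\Delta/250$. The union over $y$ thus has positive codimension, which proves the claim. It holds simultaneously for all $I,J$.

Now let $x=c+d$. If $|x|>\Delta^2/5000$, any decomposition has cost at most $2\Delta\le|x|/(\gamma\Delta)$. Otherwise, let $I$ and $J$ be the rows and columns of $x$ with more than $\Delta/500$ nonzero entries. Then $|I|,|J|\le500|x|/\Delta\le\Delta/10$. By the claim, $x$ vanishes on $I^c\times J^c$.

If $u\in C^\perp$ is supported on $I^c$, then $u'x=u'd$ lies in $D$ and is supported on $J$, so it is zero. Hence each column of $x$ agrees on $I^c$ with a vector of $C$. Choose $c^*$ with columns in $C$, zero outside the columns $J$, and equal to $x$ on the rows $I^c$. Then $d^*=x-c^*$ vanishes outside the rows $I$. For $v\in D^\perp$, the vector $d^*v=(c-c^*)v$ lies in $C$ and is supported on $I$, so it is zero. Thus $x=c^*+d^*$ is a decomposition of cost at most $1000|x|/\Delta$. ∎

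**The complex.** By Lubotzky et al. (1988), for every large prime $q\equiv1\pmod{4(\Delta-1)}$ the group $\Gamma=\mathrm{PSL}_2(q)$ has a symmetric subset $A$ of size $\Delta$ whose Cayley graph has adjacency norm at most $2\sqrt\Delta$ on $\iota^\perp$. Consecutive group orders have bounded ratio, by the prime number theorem in progressions. For $E,E'\subset\Gamma$, the spectral bound gives
$$\#\{(g,a)\in E\times A:ag\in E'\}\le\Delta\frac{|E||E'|}{|\Gamma|}+2\sqrt{\Delta|E||E'|},\tag{A.2}$$
and the same holds with $ga$ in place of $ag$. Composing the left and right operators gives
$$\#\{(g,a,b)\in E\times A^2:agb\in E'\}\le\Delta^2\frac{|E||E'|}{|\Gamma|}+4\Delta\sqrt{|E||E'|}.\tag{A.3}$$

We use the left-right Cayley complex (Dinur et al., 2022; Leverrier and Zémor, 2022b). Its *cells* are the elements of $\Omega=\Gamma\times A\times A$. For $i,j\in\{0,1\}$ and a label $h\in\Gamma$, define:

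- the *$i$-column* $\{(a^{-i}h,a,b):a\in A\}$, for each fixed $b$;
- the *$j$-row* $\{(hb^{-j},a,b):b\in A\}$, for each fixed $a$;
- the *block* $\{(a^{-i}hb^{-j},a,b):a,b\in A\}$, of type $(i,j)$.

Columns and rows are called *lines*. A block of type $(i,j)$ is a $\Delta\times\Delta$ array of $i$-columns and $j$-rows. Each line belongs to two blocks. Each cell lies in one line of each of the four kinds and in one block of each type. Blocks of types $(i,j)$ and $(1-i,1-j)$ through a cell are *opposite*, and their labels satisfy $h'=a^{\pm1}hb^{\pm1}$.

Take subspaces $C_0,C_1,D_0,D_1$ of $\mathbb R^A$. Let $\mathcal C_i\subset\mathbb R^\Omega$ consist of the vectors whose restriction to every $i$-column lies in $C_i$. Define $\mathcal D_j$ in the same way from $j$-rows and $D_j$. Put
$$X=(\mathcal C_0+\mathcal D_1)\cap(\mathcal C_1+\mathcal D_0),\qquad X_0=(\mathcal C_0\cap\mathcal D_0)+(\mathcal C_1\cap\mathcal D_1)\subset X,$$
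$$Y=X_0^\perp=(\mathcal C_0^\perp+\mathcal D_0^\perp)\cap(\mathcal C_1^\perp+\mathcal D_1^\perp),\qquad Y_0=X^\perp=(\mathcal C_0^\perp\cap\mathcal D_1^\perp)+(\mathcal C_1^\perp\cap\mathcal D_0^\perp).$$
Both $X$ and $Y$ are defined by equations within single blocks, at most $\Delta^2$ per block.

The next proof adapts the distance argument of Leverrier and Zémor (2022b).

**Lemma 6.** *Suppose all pairs $(C_i,D_j)$ and $(C_i^\perp,D_j^\perp)$ are robust. Then every $x\in X$ with $|x|\le|\Gamma|$ lies in $X_0$, and every $y\in Y$ with $|y|\le|\Gamma|$ lies in $Y_0$.*

*Proof.* Consider quadruples $c_i\in\mathcal C_i$, $d_j\in\mathcal D_j$ with
$$c_0+c_1+d_0+d_1=0,\qquad c_0+d_1\in x+X_0.\tag{A.4}$$
An $i$-column is *active* if $c_i$ is nonzero on it, and a $j$-row is active if $d_j$ is. Choose a quadruple with the least number $n$ of active lines. Decomposing $x$ on blocks of type $(0,1)$, and $-x$ on blocks of type $(1,0)$, shows that
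$$n\le\frac{2|x|}{\gamma\Delta}\le\frac{\gamma^2|\Gamma|}8 .$$
If $n=0$ we are done, so suppose $n>0$.

For a block $v$ of type $(i,j)$, let $n_v$ count its active lines, and let $z_v$ be the restriction of $c_i+d_j$ to $v$. Then $\sum_vn_v=2n$. Changing the decomposition of $z_v$ changes $(c_i,d_j)$ by $(f,-f)$ for some $f\in\mathcal C_i\cap\mathcal D_j$, and this preserves (A.4). Minimality and robustness therefore give
$$|z_v|\ge\gamma\Delta n_v.\tag{A.5}$$
If $z_v$ is nonzero at a cell, then by (A.4) so is $z_{v'}$ for the opposite block $v'$. That cell lies in at least two active lines. Let $Z$ be the set of all cells in at least two active lines. Summing (A.5) gives $|Z|\ge\gamma\Delta n/2$.

Let $W=\{v:n_v>\gamma\Delta/2\}$. By (A.5), each $v\in W$ has at least $\gamma^2\Delta^2/2$ cells whose opposite block has an active line. At most $2n$ blocks have an active line. Summing (A.3) over the four types, with Cauchy–Schwarz, gives
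$$\frac{\gamma^2\Delta^2}2|W|\le\Delta^2|W|\frac{2n}{|\Gamma|}+4\Delta\sqrt{2n|W|}.$$
Hence $\Delta^2|W|\le512n/\gamma^4$.

We now bound $|Z|$ from above. An active column and an active row through the same cell belong to a common block. Such cells number at most
$$\sum_{v\notin W}\frac{n_v^2}4+\Delta^2|W|\le\frac{\gamma\Delta n}4+\frac{512n}{\gamma^4}.$$
The cell $(g,a,b)$ lies in the $0$-column labeled $g$ and the $1$-column labeled $ag$. Apply (A.2) to the labels of active columns for each $b$, and likewise to rows for each $a$. The cells in two active columns or two active rows then number at most $\Delta n^2/|\Gamma|+\sqrt\Delta\,n$. Dividing by $\Delta n$,
$$\frac\gamma2\le\frac\gamma4+\frac{512}{\gamma^4\Delta}+\frac{\gamma^2}8+\frac1{\sqrt\Delta},$$
which is false for our constants.

For $y$, use the orthogonal complements and replace the second condition in (A.4) by $c_0+d_0\in y+Y_0$. The initial decompositions are taken on types $(0,0)$ and $(1,1)$, and the rest is unchanged. ∎

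The lower bound in the next lemma plants a vector in the local codes, an idea of Golowich and Kaufman (2023). The upper bound will let us turn an indefinite form into a square at linear cost.

**Lemma 7.** *The local subspaces can be chosen so that Lemma 6 applies and $1\le\dim(X/X_0)\le\Delta^2$.*

*Proof.* Take disjoint $A_0,A_1\subset A$ of size $\lceil\Delta/5\rceil-1$. Let $C_i^\circ$ be the space of vectors that are constant outside $A_i$. Put $C_i=M_1C_i^\circ$ and $D_j=M_2C_j^\circ$, where $M_1,M_2$ are independent $\Delta\times\Delta$ Gaussian matrices. By Lemma 5, all eight pairs are almost surely robust.

Let $\Pi$ average vectors in $\mathbb R^\Omega$ over $g$, and put $\mathcal H=\ker\Pi$. Let $P_i$ and $R_j$ be the orthogonal projections onto $\mathcal C_i$ and $\mathcal D_j$. The operator $P_i$ acts on the index $a$ and by left translations of $g$. The operator $R_j$ acts on $b$ and by right translations. So each $P_i$ commutes with each $R_j$, and $\Pi$ commutes with all of them.

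*Step 1: almost surely $\mathcal C_0\cap\mathcal C_1\cap\mathcal H=\mathcal D_0\cap\mathcal D_1\cap\mathcal H=\{0\}$.* First take $M_1=I$. Let $x\in\mathcal C_0\cap\mathcal C_1$ and fix $b$. There are functions $f_0,f_1$ with $x(g,a,b)=f_0(g)$ for $a\notin A_0$, and $x(g,a,b)=f_1(ag)$ for $a\notin A_1$. So $f_0(g)=f_1(ag)$ for all $g$ and for more than $3\Delta/5$ generators $a$.

If $f_0$ were not constant, it would have a nonempty level set $E$ with $|E|\le|\Gamma|/2$. These generators all map $E$ onto the same level set of $f_1$. Then (A.2) gives $3\Delta/5\le\Delta/2+2\sqrt\Delta$, a contradiction. Thus $x$ does not depend on $g$.

For invertible $M_1$, the assertion says that the sum map on $(\mathcal C_0\cap\mathcal H)\times(\mathcal C_1\cap\mathcal H)$ is injective. In bases transported from $M_1=I$, its matrix is linear in $M_1$. Some maximal minor is nonzero at the identity, and hence almost everywhere. The argument for rows is the same.

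*Step 2: the upper bound.* Work within $\mathcal H$. By Step 1, $I-P_0P_1$ is invertible there. The operator
$$F_0=(I-P_0P_1)^{-1}P_0(I-P_1)$$
maps into $\mathcal C_0$, fixes $\mathcal C_0$ and annihilates $\mathcal C_1$. It commutes with each $R_j$, so it preserves each $\mathcal D_j$. Define $F_1$ symmetrically. From the $R_j$ define in the same way an operator $E_1$ that fixes $\mathcal D_1$, annihilates $\mathcal D_0$ and preserves each $\mathcal C_i$.

Write $x\in X\cap\mathcal H$ as $x=c_0+d_1=-(c_1+d_0)$, with all terms in $\mathcal H$. Applying $F_0$ to their zero sum gives $c_0=-F_0d_0-F_0d_1$. Applying $E_1$ gives $d_1=-E_1(c_0+c_1)\in\mathcal C_0+\mathcal C_1$, so $d_1=F_0d_1+F_1d_1$. Therefore
$$x=-F_0d_0+F_1d_1\in X_0 .$$
It follows that $\dim(X/X_0)\le\operatorname{rank}\Pi=\Delta^2$.

*Step 3: the lower bound.* Let $\alpha=M_1\iota\in C_0\cap C_1$, and choose $\zeta\notin D_0+D_1$. The vector $x(g,a,b)=\alpha_a\zeta_b$ lies in $\mathcal C_0\cap\mathcal C_1\subset X$. If it lay in $X_0\subset\mathcal D_0+\mathcal D_1$, averaging over $g$ would give $\zeta\in D_0+D_1$. ∎

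## A.5 Proof of Theorem 3 and Corollary 1

*Step 1: a sparse square.* Use the spaces of Lemma 7, and put $k=\dim(X/X_0)$. The inner product makes $X/X_0$ and $Y/Y_0$ dual. Choose representatives $x_1,\dots,x_k$ and $y_1,\dots,y_k$ of dual bases. For $x\in X$ and $y\in Y$,
$$x'y=\sum_{l=1}^k(y_l'x)(x_l'y).$$
Impose the $k$ equations
$$y_1'x-x_1'y=0,\qquad y_l'x=0\quad(2\le l\le k).\tag{A.6}$$
Then $x'y=t^2$ with $t=y_1'x$.

These equations are dense. We replace them by a flow on an expander, as in the gauging construction of Williamson and Yoder (2024). Write (A.6) as $\sum_g\ell_g(x,y)=0$, where $\ell_g\in\mathbb R^k$ involves only the cells $(g,\cdot,\cdot)$. Introduce variables $\varphi(g,a)\in\mathbb R^k$ and require
$$\ell_g(x,y)=\sum_{a\in A}\big\{\varphi(g,a)-\varphi(a^{-1}g,a)\big\}\qquad(g\in\Gamma).\tag{A.7}$$
Summing over $g$ recovers (A.6).

Let $L$ be defined by $x\in X$, $y\in Y$ and (A.7), and let the quadratic form be $x'y$. Since $k\le\Delta^2$, there are $O(|\Gamma|)$ variables. Each equation contains a bounded number of variables, and each variable occurs in a bounded number of equations and monomials.

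*Step 2: the square is hidden.* Call $g$ the *site* of the variables indexed by $(g,a,b)$ or $(g,a)$. Take any set of at most $|\Gamma|/(4\Delta^2)$ variables, and let $T$ be their set of sites. Delete $T$ from the left Cayley graph.

If $E$ is a union of components with $|E|\le|\Gamma|/2$, then by (A.2) at least $\Delta|E|/3$ edges leave $E$. They all end in $T$, so $|E|\le3|T|$. Some component $U$ must have more than $|\Gamma|/2$ vertices. Otherwise, adding components one at a time would give a union of size in $(3|T|,6|T|]$, contrary to this bound. Applying the bound to the union of the other components gives $|U^c|\le4|T|$.

The set $\Omega_0$ of cells with sites outside $U$ therefore has size at most $|\Gamma|$. A vector supported on $\Omega_0$ and orthogonal to $X_0$ lies in $Y_0$ by Lemma 6, so it is also orthogonal to $x_1$. By linear duality, some $x\in x_1+X_0$ vanishes on $\Omega_0$. Likewise, some $y\in y_1+Y_0$ vanishes on $\Omega_0$.

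This pair satisfies (A.6) and has $t=1$. The vectors $\ell_g(x,y)$ vanish outside $U$ and sum to zero. Hence (A.7) can be solved by a flow on a spanning tree of $U$. All variables with sites in $T$ are then zero.

The group orders have bounded ratios, and we may add unused variables. So there is an absolute $\delta_0>0$ such that, for every large $N$, a system on $N$ variables with the bounded incidences of Step 1 is a square hidden from all sets of size at most $\delta_0N$.

*Step 3: amplification.* This step is in the spirit of Alon et al. (1995). For large $p$, take the system on $N=\lfloor\delta p/4\rfloor$ variables. Fix an even $\Delta_1\ge64/(\delta_0\delta^2)$. Take a $\Delta_1$-regular graph on $[p]$ with adjacency norm at most $2\sqrt{\Delta_1}$ on $\iota^\perp$ (Friedman, 2008), and write $\mathcal N(R)$ for the neighborhood of $R$. If $R\subset[N]$ and $|R|>\delta_0N$, the mixing inequality gives
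$$p-|\mathcal N(R)|\le\frac{4p^2}{\Delta_1|R|}\le\frac{\delta p}2.\tag{A.8}$$

Let $F$ consist of the first $N$ rows of the adjacency matrix, with the ones replaced by algebraically independent reals. Substitute $z=Fu$, $u\in\mathbb R^p$, for the $N$ variables in the equations, the form and the functional. The graph of the new system has degree bounded in terms of $\delta$, and the form still equals $t^2$ on the solution space.

Let $|S|\le(1-\delta)p$. Choose $R\subset[N]$ to maximize $|R|-|\mathcal N(R)\setminus S|$. The maximum is nonnegative. If $|R|>\delta_0N$, then (A.8) would give $|\mathcal N(R)\setminus S|\ge\delta p/2>N$, which is impossible. So $|R|\le\delta_0N$.

By maximality, every $R'\subset[N]\setminus R$ has at least $|R'|$ neighbors in $J=[p]\setminus(S\cup\mathcal N(R))$. By Hall's theorem and algebraic independence, the submatrix of $F$ on rows $[N]\setminus R$ and columns $J$ has full row rank. These columns vanish on $R$. Thus every $z$ vanishing on $R$ equals $Fu$ for some $u$ supported on $J$. By Step 2 we can take $z\in L$ with $t(z)=1$. The new square is therefore hidden from $S$.

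Lemma 3 now proves (a) for large $p$. For the remaining $p$, enlarge $\bar s$ and use the complete graph, which has $\beta=p$ by the proof of Theorem 2(b).

*Part (b).* Apply (a) with $\delta=1/2$ and $\lfloor p/\bar s\rfloor$ vertices. Replace each vertex by a path of $\bar s$ vertices, each receiving at most one original edge, and pad with isolated vertices. The result has maximum degree at most three and contains the original graph as a minor. Apply Lemma 4, and use $\beta\ge1$ for small $p$.

*Part (c).* Take a factor-free market on $G$ with $\rho_s<\eta$. By continuity we may assume that $m$ has no zero entry. Multiplying the $j$th return by $1/m_j$ makes $m=\iota$ and changes neither the network nor any $\theta(S)$. Apply Lemma 1. ∎

*Proof of Corollary 1.* Put $s=\lfloor(1-\delta)p\rfloor$, and choose a factor-free market on $G$ with $\rho_s<2^{-p}/M$. Suppose all rows of $H$ have at most $s$ nonzero entries. Let $H_{(S)}$ collect the rows with support $S$. Whenever $x_S=m_S$, we have $\|H_{(S)}m\|^2=\|H_{(S)}x\|^2\le x'\Theta x$. By (2.2), $\|H_{(S)}m\|^2\le\theta(S)$. Hence
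$$\theta\le M\|Hm\|^2\le M2^p\rho_s\theta<\theta,$$
a contradiction. ∎

## A.6 Proof of Theorem 4

*Part (a).* Theorem 2 gives $\beta(G)\le\operatorname{tw}(G)+1$. Conversely, any fixed planar graph is a minor of every graph of sufficiently large treewidth (Robertson and Seymour, 1986). By Lemma 4, it suffices to find planar graphs with $\beta\ge n$ for every $n\ge3$.

Draw $n$ straight lines in general position. Introduce a variable for each crossing, and one for each piece into which the crossings cut the lines. At each crossing $o$, impose $x_o=x_e+x_{e'}$ for the four pairs $e,e'$ of cyclically consecutive pieces. The graph of these equations is planar, since each edge $ee'$ can be drawn along its corner of a face.

The equations force opposite pieces to be equal. So $L\cong\mathbb R^n$, with one free value per line. Any two lines have adjacent pieces, so for every linear functional $t$ on $L$, the square $t^2$ is the restriction of a form supported on this graph. Choose $t$ outside the finitely many subspaces spanned by at most $n-1$ coordinate functionals. This square is hidden from all sets of size $n-1$, and Lemma 3 applies.

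*Part (b).* Let $\tau=\operatorname{tw}(G)$. Block Cholesky elimination, as in (A.1), writes $\Theta$ as a sum of $|V(G)|$ positive semidefinite matrices, each involving at most $\tau+1$ sectors. By (2.2), one of these sets of sectors retains a share of at least $1/|V(G)|$.

For the converse, Seymour and Thomas (1993) show that $G$ has a family $\mathcal B$ of connected vertex sets with two properties. Any two members intersect or are joined by an edge, and no $\tau$ vertices meet every member.

Place a stock $(v,E)$ in sector $v$ whenever $v\in E\in\mathcal B$, and add an unused stock to any empty sector. Impose $x_{v,E}=x_{v',E}$ along the edges within $E$. The solution space has one free value $x_E$ for each member. Put $t=\sum_Ex_E$. Every product $x_Ex_{E'}$ can be written using stocks in equal or adjacent sectors, so $t^2$ is the restriction of an admissible form.

Any $\tau$ sectors miss some $E\in\mathcal B$. The indicator of the stocks $(\cdot,E)$ solves the equations, vanishes on those sectors, and has $t=1$. Lemma 3 gives $\beta_{\rm sec}(G)>\tau$. ∎
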